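# The Reach of Competing Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A myopic agent leaves her model for a competitor when the Bayes factor favors it. This paper asks which actions an adviser who designs the competitor can make her take forever, although she keeps observing outcomes. Actions are finite in number and strictly ranked, and payoffs are bounded with overlapping ranges. If every prediction of her model is somewhat wrong, one fixed, correctly specified competitor can walk her from the best action down any chain of actions whose "error bars" overlap. This happens with probability near one at any switching threshold. For separable models and long prior experience, the condition is tight up to a factor of three in the errors. For an adviser who may revise his proposal, I prove a zero–one law as prior experience grows. It covers every finite initial model outside a knife-edge case, and it has an explicit solution for separable models and for departures from the best action.

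## 1 Introduction

People who use simplified models are often offered better ones by consultants, salespeople and politicians. The party making the offer usually cares about the action that follows. One might expect experience to limit the damage, since advice that leads to a bad action also generates the data that could expose it.

Ba (2025) provides a framework in which to examine this hope. An agent compares her model with a competitor by their Bayes factor, and her actions determine her data. Ba shows that a model can resist every competitor only if it predicts the outcomes of some action exactly. Almost every finite model fails this test, and the true model would displace it. For such models the open question is what the agent will do after she switches. If her model is nearly right and recommends the best action, can a competitor that fits better leave her taking the worst action forever?

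This paper shows that it can, and characterizes when. The agent's model accumulates prediction error at a rate that depends on her actions. A competitor stays in use as long as it accumulates less. The difference is a budget, which the adviser can spend on false claims about payoffs. Those claims change the agent's actions, and the new actions change the budget.

How far this process goes depends on whether the adviser must commit to one model. Table 1 summarizes the results. Here $k_b$ is the Kullback–Leibler error of the agent's model at action $b$, and $I_b(V)$ is the least error needed to claim that $b$ pays $V$.

| Adviser | Errors he can exploit | Characterization |
|---|---|---|
| Commits to one model | The largest ratio $k_b/I_b(V)$ | Within a factor of 3 for separable models; exact with two actions |
| Revises his model | A sum of such ratios | Exact for all models; explicit for separable models and for leaving the best action |

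*Table 1: Summary of results. The characterizations concern an experienced agent and exclude knife-edge cases.*

Theorem 1 treats a fixed competitor. Give each action an error bar, consisting of the payoffs that can be claimed for it with less error than the agent's model makes. If the bars cover the interval between the best payoff and the payoff of a target action, a single competitor leads her to the target. The competitor can even contain the truth. Conversely, if some intermediate payoff remains uncovered after the errors are tripled, no fixed competitor brings an experienced agent to the target. The factor of three does not depend on the number of actions.

Theorems 2 and 3 treat an adviser who can replace his proposal. His probability of success tends to one or to zero according to the sign of a deterministic index. In two leading cases the index reduces to a reproduction number, which measures how much new budget each unit of spending generates. The reproduction number adds up errors across actions. With enough bad options, an arbitrarily small error therefore lets him take the agent across a large payoff gap that stops every fixed competitor.

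The results also bear on two questions that Ba leaves open: how likely a model is to be adopted forever, and how the switching threshold should be set. The theorems give the limiting probability of a harmful adoption. They also show that raising the threshold can move this probability from zero to one.

Section 2 gives an example and Section 3 the framework. Section 4 states the main results, Section 5 applies them, and Section 6 extends them. Section 7 concludes. Auxiliary results are in Appendix A and proofs in Appendix B.

**Related Literature.** The switching rule is that of Ba (2025). Her media application shows that a particular misspecified model can replace a correct one whose prior is badly placed. I optimize over all competitors, and the agent may begin with the right action and a long record of its results. Jin (2026) studies the same rule for models with a continuum of parameters, taking both models as given.

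Schwartzstein and Sunderam (2021) introduce persuasion by models that fit given data better than a default. My revising adviser is a repeated version of their persuader, facing data that his own advice generates. Galperti (2019), Aina (2025), and Burkovskaya and Starkov (2026) study related problems without continuing feedback from the receiver's actions. In Eliaz and Spiegler (2020) data are endogenous, but narratives are chosen for the payoffs they promise.

Esponda, Pouzo, and Yamamoto (2021) describe misspecified learning through the deterministic motion of action frequencies, an idea I use for a design problem. Frick, Iijima, and Ishii (2023) show that small misspecifications can have large effects on learning. Slivkins, Xu, and Zuo (2025) characterize when a greedy learner fails with positive probability. In my positive results, failure has probability near one and needs no bad luck.

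Several tools come from statistics. The cost $I_b$ is that of Lai and Robbins (1985) and Burnetas and Katehakis (1996), and its dual form is due to Honda and Takemura (2010). The functions $P_c$ and $y_{bc}$ below have counterparts in the analysis of best-arm identification by Garivier and Kaufmann (2016). The limit on a fixed competitor rests on the prequential reading of a marginal likelihood (Dawid, 1984).

## 2 Motivating Example

A seller chooses among three methods, which succeed with probabilities $(0.6,0.5,0.4)$. She is slightly overconfident and believes the probabilities are $(0.68,0.58,0.48)$. She ranks the methods correctly and uses the first. Her errors are about $(0.0142,0.0130,0.0129)$ per observation.

An adviser wants her to use method 3. To rank it above method 1, he must either put method 1 below $0.5$ or put method 3 above $0.5$. Either claim has error at least $0.0201$, which exceeds hers. Indeed, if method 2 did not exist, she would be safe once experienced (Proposition 2).

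Now let him offer one model with three possible states:
$$q^1=(0.67,0.1,0.1),\qquad q^2=(0.55,0.57,0.1),\qquad q^3=(0.1,0.45,0.46).$$
The prior is concentrated on $q^1$, gives little weight to $q^2$, and gives far less to $q^3$.

On method 1, $q^1$ has error $0.0107$. The seller therefore adopts the new model, with no change in behavior. But $q^2$ has error only $0.0051$ there, so her posterior eventually moves to $q^2$, and she takes up method 2. On method 2, $q^2$ has error $0.0099$ and still beats her old model.

Meanwhile $q^3$, whose error on method 2 is $0.0050$, gains ground. It is badly wrong about method 1, but those observations are by now a negligible part of the record. She eventually believes $q^3$ and takes up method 3, where its error is $0.0073$. She never returns to her old model.

## 3 Framework

### 3.1 Basic Setup

**Objective Environment.** At each date $t=0,1,\dots$ the agent chooses $a_t\in\{1,\dots,N\}$, where $N\ge2$. Action $b$ produces an independent outcome in $\mathcal Y$ with positive density $q_b^*$ with respect to a common reference measure. The payoff is $u_b(y)$. For a density $p$, call $v_b(p)=\int u_b\,p$ its *mean*, and write $v_b=v_b(q_b^*)$. Let $\underline u_b$ and $\bar u_b$ be the essential infimum and supremum of $u_b$. The following is maintained throughout.

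**Assumption 1.** *Payoffs are bounded, $v_1>\dots>v_N$, and $\underline u_b<v_N<v_1<\bar u_b$ for every $b$.*

**Subjective Models.** A data-generating process (DGP) $q=(q_b)$ is a list of positive densities with finite *errors*
$$k_b(q)=\int q_b^*\ln(q_b^*/q_b).$$
A *model* is a finite set of DGPs with a full-support prior. It is *correctly specified* if it contains $q^*$.

Let $\theta$ be the agent's initial model. For $n\in\mathbb R_+^N$, define
$$K(n)=\min_{q\in\theta}k(q)\cdot n,\qquad \underline k_b=\min_{q\in\theta}k_b(q).$$
The model is *imperfect* if $\underline k_b>0$ for all $b$. It is *separable* if some $q\in\theta$ has $k(q)=\underline k$. Single DGPs, models with independent priors across actions, and correctly specified models are all separable.

Call a density $p$ *regular* for action $b$ if $\ln(p/q_b^*)$ is bounded. The cost of claiming that $b$ pays $V\in(\underline u_b,\bar u_b)$ is
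$$I_b(V)=\inf\Big\{\int q_b^*\ln(q_b^*/p):\ p\text{ regular},\ v_b(p)=V\Big\}.$$
With success-or-failure outcomes, this is the divergence between two coins with success probabilities $v_b$ and $V$.

### 3.2 The Switcher's Problem

The agent uses $\theta$ alone for $T$ periods. At each date $t\ge T$, an adviser who knows $q^*$ and $\theta$ offers a model $\theta_t'$. Let $\ell_t(m)$ be the marginal likelihood of the first $t$ outcomes under model $m$, given the actions taken. The Bayes factor is $\lambda_t=\ell_t(\theta_t')/\ell_t(\theta)$.

The threshold is $\alpha\ge1$. An agent using $\theta$ starts to follow the adviser when $\lambda_t>\alpha$. An agent following the adviser returns to $\theta$ when $\lambda_t<1/\alpha$. She then maximizes her expected current payoff under the posterior of the model in use, breaking ties by a fixed rule.

A *committed* adviser offers the same model at every date. With $T=0$ this is Ba's switching problem, except that I do not require densities to be continuous. A *revising* adviser offers any sequence of models chosen in advance. When $\mathcal Y$ is finite, he may also tailor each offer to the history.

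### 3.3 Leading and Safety

Let $n(t)$ be the vector of action counts before date $t$, and let $e_b$ be the $b$th unit vector. For a distribution $\sigma$ over actions, let $G_\sigma$ be the event that $n(t)/t$ would converge to $\sigma$ if the agent used $\theta$ forever. I consider only $\sigma$ with $\mathbb P(G_\sigma)>0$. Unless stated otherwise, $\alpha$ is fixed as $T$ grows.

**Definition 1.** A class of advisers *can lead* the agent from $\sigma$ to $a$ if
$$\lim_{T\to\infty}\ \sup\ \mathbb P(a_t=a\text{ for all large }t\mid G_\sigma)=1,$$
where the supremum is over the class. The agent at $\sigma$ is *safe from $a$* against the class if
$$\lim_{T\to\infty}\ \sup\ \mathbb P(n_a(t)/t\to1\mid G_\sigma)=0.$$

### 3.4 Discussion of Assumptions

**Why prior experience?** An agent with little data can be misled by a few unlucky outcomes. Letting $T$ grow isolates what the adviser achieves by design.

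**Why limit tailoring?** With atomless outcomes, a model chosen after the data can give them arbitrarily high likelihood. The comparison of models then places no restriction on the adviser.

## 4 Main Results

### 4.1 Where Can a Fixed Competitor Lead?

The *error bar* of action $b$ is the open interval $E_b=\{V:I_b(V)<\underline k_b\}$.

**Theorem 1.** *Let $i<a$.*

*(i) Suppose that $\theta$ is imperfect and the error bars cover $[v_a,v_i]$. Then committed advisers can lead the agent from $e_i$ to $a$, using correctly specified models. If $i=1$, more is true. For every $T\ge0$, $\alpha\ge1$ and $\varepsilon>0$, there is a correctly specified competitor such that, with probability at least $1-\varepsilon$, she eventually uses it and plays $a$ forever.*

*(ii) Suppose that some $q\in\theta$ and $V\in[v_a,v_i]$ satisfy $I_b(V)>3k_b(q)$ for every $b$. Then the agent at $e_i$ is safe from $a$ against committed advisers.*

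For an imperfect separable model, both conditions concern the number
$$\chi=\min_{V\in[v_a,v_i]}\ \max_b\ \frac{\underline k_b}{I_b(V)}.$$
The agent can be led if $\chi>1$ and is safe if $\chi<1/3$.

The competitor in part (i) generalizes the example. Each DGP in the chain beats the agent's model on the action it recommends. It is nevertheless made less accurate there than its successor, so following its advice produces the evidence that retires it.

Part (ii) uses two constraints. To recommend an action worth less than $V$, a model must either overstate that action or understate every action worth more than $V$. Understatement is charged on the whole past record of the good actions. Overstatement is charged each time the recommendation is followed, because a marginal likelihood is a product of successive forecasts. A committed adviser can never recover this second charge.

### 4.2 Where Can a Revising Adviser Lead?

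A revising adviser can recover it, by withdrawing a claim that has served its purpose. At any date he pays only for his current offer. The *price* of recommending $c$ after action counts $n$ is
$$P_c(n)=\min\Big\{\sum_b n_bI_b(w_b):\ w\in[v_N,v_1]^N,\ w_c=\max_b w_b\Big\}.$$

A *route from $\sigma$ to $a$* is a continuous path $x(\tau)$, $\tau\ge1$, with $x(1)=\sigma$ and finitely many legs. On each leg its velocity is $e_c$ for one action $c$. The last leg is infinite and has $c=a$. For $s\ge0$, the route's *margin* is the infimum of
$$\frac{K(x(\tau))+s-P_c(x(\tau))}{\tau}$$
over all legs and all $\tau$ in them, with $c$ the action of the leg. Let $\Gamma_s(\sigma,a)$ be the supremum of the margins of all routes.

The parameter $s$ allows the threshold to grow with experience. A fixed threshold corresponds to $s=0$.

**Theorem 2.** *Let $\theta$ be any model. Let the threshold $\alpha_T$ satisfy $(\ln\alpha_T)/T\to s$, where $s=0$ or $0<s<K(\sigma)$.*

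*(i) If $\Gamma_s(\sigma,a)>0$, revising advisers can lead the agent from $\sigma$ to $a$. It suffices to offer single DGPs on a schedule fixed in advance.*

*(ii) If $\Gamma_s(\sigma,a)<0$, the agent at $\sigma$ is safe from $a$ against revising advisers.*

Adding $\delta$ to all errors of all DGPs in $\theta$ raises $\Gamma_s$ by exactly $\delta$. In this sense $\Gamma_s=0$ is a knife-edge case. Outside it, when outcomes are finite, the ability to tailor offers to the data adds nothing.

The next result determines the sign of $\Gamma_s$. For $b\le j<c$ and $0<B<I_b(v_{j+1})$, let
$$y_{bc}(B)=\max_{v_c<V\le v_b}\frac{B-I_b(V)}{I_c(V)}.$$
This is the number of plays of $c$ that a budget $B$ can justify against one unit of data on $b$. The maximum is attained, since the numerator is negative near $v_c$. For an error vector $k$, define the *reproduction number*
$$R_{bj}(k)=\inf_{0<B<I_b(v_{j+1})}\frac{k_b+\sum_{c>j}k_c\,y_{bc}(B)}{B}.$$
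The numerator is the budget available after all those plays have been made.

**Theorem 3.** *(i) For any model $\theta$, let $R=\min_{q\in\theta}R_{11}(k(q)+se_1)$. If $R<1$, then $\Gamma_s(e_1,a)<0$ for every $a>1$. If $R>1$ and $\theta$ is imperfect, then $\Gamma_s(e_1,2)>0$.*

*(ii) For a separable model $\theta$ and $i<a$, let*
$$R=\min_{i\le j<a}\ \max_{b\le j}\ R_{bj}(\underline k).$$
*If $R<1$, then $\Gamma_0(e_i,a)<0$. If $R>1$ and $\theta$ is imperfect, then $\Gamma_0(e_i,a)>0$.*

In part (ii) the adviser must cross each gap between consecutive payoffs. Before crossing gap $j$, he may move the agent to any action $b\le j$ on which her model performs badly. Taking $V=v_b$ in the definition of $y_{bc}$ gives
$$R_{bj}(k)\ \ge\ \frac{k_b}{I_b(v_{j+1})}+\sum_{c>j}\frac{k_c}{I_c(v_b)}.\tag{1}$$
The sum arises because he can rotate among bad actions. He overstates one at a time and pays for it by describing the others accurately.

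A correctly specified initial model has $\underline k=0$ and hence $R=0$. Whatever its prior, it keeps an experienced agent who has settled on an action safe from every worse one.

## 5 Applications

In this section the outcome is a success or a failure, paying one or zero. All success probabilities lie in $[1/4,3/4]$. Pinsker's inequality and the chi-square bound give, for $V$ in that interval,
$$2(V-v_b)^2\le I_b(V)\le\tfrac{16}{3}(V-v_b)^2.\tag{2}$$

### 5.1 Fine and Coarse Menus

**Proposition 1.** *(i) Suppose every error of every DGP in $\theta$ is at least $\varepsilon>0$, and $v_j-v_{j+1}<\sqrt{3\varepsilon}/2$ for all $j$. Then, for any $T$ and $\alpha$, a fixed competitor can make the agent eventually play the worst action forever, with probability arbitrarily close to one.*

*(ii) Suppose some DGP in $\theta$ has all errors at most $\varepsilon$, and $v_j-v_{j+1}>\sqrt{6\varepsilon}$. Then an agent at $e_i$ with $i\le j$ is safe from every $a>j$ against committed advisers.*

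Accuracy thus limits the size of each step down, but it does not limit the total descent. However small the errors are, a sufficiently fine menu exposes the agent to the full loss $v_1-v_N$. Removing intermediate options that she would never choose on her own can protect her.

### 5.2 Many Bad Options

Let $v_1=3/4$, and let sixty other actions have distinct success probabilities in $[0.25,0.26]$. Suppose $\theta$ is a single DGP with error $0.01$ at every action. It recommends action 1.

By Proposition 1(ii), the agent is safe from every bad action against committed advisers, and adding more such actions would not change this. However, $I_c(v_1)\le\frac12\ln3<0.55$ for $c>1$, so (1) gives $R_{11}>0.6/0.55>1$. For $j\ge2$, (1) and (2) give $R_{jj}>1$. A revising adviser can therefore lead her to any action. With errors $\varepsilon$, any number of bad options above $0.55/\varepsilon$ is enough to remove her from the best one.

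## 6 Extensions

**The Switching Threshold.** With two actions the characterization is exact for both kinds of adviser.

**Proposition 2.** *Let $N=2$, let $\theta$ be imperfect, and let $(\ln\alpha_T)/T\to s\in[0,\underline k_1)$. Put*
$$r=\min_{q\in\theta}\ \max_{v_2<V<v_1}\ \min\Big\{\frac{k_1(q)+s}{I_1(V)},\frac{k_2(q)}{I_2(V)}\Big\}.$$
*If $r>1$, committed advisers can lead the agent from $e_1$ to action 2. If $r<1$, she is safe from it against revising advisers.*

Both $r$ and $\Gamma_s$ are nondecreasing in $s$. The adviser can meet a high threshold with a story that is accurate on the existing data. The same threshold then delays his dismissal.

For example, let the success probabilities be $(0.6,0.4)$, and let the agent believe $(0.69,0.31)$. Both errors are about $0.0181$, below $I_1(0.5)=I_2(0.5)\approx0.0201$. She is safe at any fixed threshold. Now let $\alpha_T=e^{0.015T}$. Since $I_1(0.48)\approx0.0289<0.0331$ and $I_2(0.48)\approx0.0129<0.0181$, a fixed competitor misleads her forever with probability tending to one.

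**Globally Robust Models.** Let $\theta$ be a single DGP $q$ that strictly recommends action 1, with $k_1(q)=0$ and $k_c(q)>0$ for $c>1$. This model is globally robust in Ba's sense at every threshold (Ba, 2025, Theorems 2 and 3). Whether it protects the agent depends on its errors about actions she does not take.

**Proposition 3.** *For this model, let $\mathcal Y$ be finite and put $R_0=\sum_{c>1}k_c(q)/I_c(v_1)$. If $R_0<1$, the agent at $e_1$ is safe from every $a>1$ against revising advisers. If $R_0>1$, then for every $T$ and $\alpha$ some revising adviser ensures that, almost surely, action 1 is played only finitely often.*

## 7 Concluding Remarks

An agent who judges advice by its fit gives the adviser a budget equal to her own errors. A committed adviser can use it to take many small steps. A revising adviser can also pool it across actions and take large ones.

Three limitations remain. With three or more actions, I have not found the exact boundary for a committed adviser, and the two bounds of Theorem 1 match up to a constant only for separable models. For nonseparable models, the sign of $\Gamma_s$ is explicit only for departures from the best action. Finally, safety excludes a permanent move to a bad action, but it allows bad actions to be played for a fraction of the time.

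## A Auxiliary Definitions and Results

### A.1 Underlying Probability Space

For each action $b$, draw an independent i.i.d. sequence $(y_{b,h})_{h\ge1}$ from $q_b^*$. The $h$th play of $b$ yields $y_{b,h}$. All advisers, and the events $G_\sigma$, are defined on this space. Since the agent uses $\theta$ before date $T$, we have $n(T)/T\to\sigma$ on $G_\sigma$.

Write $\mathbb E_b$ for expectation under $q_b^*$. The *loss* of a model or DGP $m$ is $L_t(m)=\ln(\ell_t(q^*)/\ell_t(m))$.

For integrable $f$, the strong law gives
$$\max_{n\le t}\Big|\sum_{h\le n}f(y_{b,h})-n\,\mathbb E_bf\Big|=o(t)\quad\text{a.s.}\tag{3}$$
Fix $\eta>0$ and a finite list of DGPs. By (3), there is an event, not depending on the adviser, whose probability tends to one as $t_1\to\infty$ and on which
$$|L_t(q)-k(q)\cdot n(t)|\le\eta t,\qquad |L_t(\theta)-K(n(t))|\le\eta t\tag{4}$$
for every listed $q$ and all $t\ge t_1$.

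"With high probability" means with probability tending to one as $T\to\infty$, uniformly over advisers. Constants in $O(\cdot)$ do not depend on $\eta$, $t$ or $T$. The norm $|\cdot|$ is the $\ell^1$ norm. The functions $K$ and $P_c$ are nondecreasing, Lipschitz, and homogeneous of degree one.

### A.2 Useful Lemmas

**Lemma 1.** *Fix $b$ and $V\in(\underline u_b,\bar u_b)$.*

*(i) $I_b$ is finite, convex and continuous, and vanishes only at $v_b$.*

*(ii) For every $\kappa>I_b(V)$ there are regular densities with error exactly $\kappa$, one with mean above $V$ and one with mean below $V$.*

*(iii) For every $\eta>0$ there is a function $g=1+\beta(V-u_b)$, bounded away from zero, with $\mathbb E_b\ln g\ge I_b(V)-\eta$. Here $\beta\ge0$ if $V\ge v_b$, and $\beta\le0$ if $V\le v_b$.*

*Proof.* (i) Mixing $q_b^*$ with its conditional on high or low payoffs gives a regular density with any mean in the range. Convexity follows from convexity of the divergence, and it implies continuity. Pinsker's inequality gives positivity away from $v_b$.

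(ii) By continuity, some regular $p$ has mean above $V$ and error below $\kappa$. Mix it with $q_b^*$ conditioned on $\{u_b>\max(V,v_b)\}$. The mean stays above $V$. The error is continuous in the mixing weight and tends to infinity as the weight on $p$ vanishes. The other case is symmetric.

(iii) If $V=v_b$, take $\beta=0$. By symmetry, suppose $V>v_b$. Let $\phi(\beta)=\mathbb E_b\ln(1+\beta(V-u_b))$ for $0\le\beta<\bar\beta=1/(\bar u_b-V)$. This function is concave, with $\phi'(0)>0$. The function $f_\beta=q_b^*/(1+\beta(V-u_b))$ satisfies
$$\int f_\beta=1-\beta\phi'(\beta),\qquad\int(V-u_b)f_\beta=\phi'(\beta).$$
If $\phi'(\beta)=0$ somewhere, then $f_\beta$ is a regular density with mean $V$ and error $\phi(\beta)$, so $I_b(V)\le\phi(\beta)$.

Otherwise $0<\phi'\le\phi'(0)$ throughout. Let $h$ be $q_b^*$ conditioned on $\{u_b>\bar u_b-\xi\}$. Then $p=f_\beta+\beta\phi'(\beta)h$ is a regular density with error at most $\phi(\beta)$, and
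$$V-v_b(p)=\phi'(\beta)\big[1+\beta(V-v_b(h))\big]\to0$$
as $\beta\uparrow\bar\beta$ and $\xi\downarrow0$. Continuity of $I_b$ gives $I_b(V)\le\sup\phi$. □

Let $w_b^t(m)$ be the posterior expected payoff of action $b$ under model $m$ at date $t$. Let $[w]$ be the point of $[v_N,v_1]$ nearest to $w$.

**Lemma 2.** *Fix $\eta>0$. With high probability, for all $t\ge T$ and $m\in\{\theta,\theta_t'\}$,*
$$L_t(m)\ge\sum_bn_b(t)\,I_b\big([w_b^t(m)]\big)-\eta t.$$

*Proof.* Let $J_b$ equal $I_b$ on $[v_N,v_1]$. Extend it linearly, using the left derivative of $I_b$ at $v_N$ and the right derivative at $v_1$. Then $J_b$ is convex and Lipschitz, and $I_b([w])\le J_b(w)\le I_b(w)$.

Take a fine finite grid in $(\underline u_b,\bar u_b)$ containing $v_b$, and apply Lemma 1(iii) at each grid point. For a DGP $q$, consider the grid points between $v_b$ and $v_b(q_b)$. Let $g_b^q$ be the function attached to the one nearest $v_b(q_b)$. The sign of $\beta$ and the fineness of the grid give
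$$\int g_b^q\,q_b\le1,\qquad\mathbb E_b\ln g_b^q\ge J_b(v_b(q_b))-2\eta.$$

Let $\pi$ be the prior of $m$ and $\pi_t$ its posterior. Define
$$W_t=\sum_q\pi(q)\prod_{\tau<t}\frac{q_{a_\tau}(y_\tau)\,g^q_{a_\tau}(y_\tau)}{q^*_{a_\tau}(y_\tau)}=e^{-L_t(m)}\sum_q\pi_t(q)\prod_{\tau<t}g^q_{a_\tau}(y_\tau).$$
If $m$ was chosen in advance, $\mathbb EW_t\le1$. By Markov's inequality and a union bound, with high probability $W_t\le e^{\eta t}$ for all $t\ge T$.

If $\mathcal Y$ is finite, the same bound holds for all models at once. Each $q_bg_b^q$ has mass at most one, so $\ln W_t\le\sum_bn_b(t)\,\mathrm{KL}(\hat p_b\|q_b^*)$, where $\hat p_b$ is the empirical distribution. By the strong law this is almost surely $o(t)$, uniformly over action counts.

Only finitely many functions $g_b^q$ occur, so (3) applies to all of them together. With high probability, two applications of Jensen's inequality give
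$$\ln W_t+L_t(m)\ \ge\ \sum_q\pi_t(q)\sum_bn_b(t)J_b(v_b(q_b))-3\eta t\ \ge\ \sum_bn_b(t)J_b(w_b^t(m))-3\eta t.$$
This proves the claim with $4\eta$ in place of $\eta$, which suffices. □

## B Proofs of Main Results

### B.1 Proof of Theorem 1

**Part (i). Step 1: the DGPs.** The open error bars cover a connected set, and $v_b\in E_b$. Hence there are distinct actions $b_1=i,b_2,\dots,b_M=a$ and points $V_r\in E_{b_{r-1}}\cap E_{b_r}\cap[v_a,v_i]$ for $2\le r\le M$. Choose $\delta>0$ such that $3\delta<\min_b\underline k_b$ and $I_b(V_r)<\underline k_b-3\delta$ for $b\in\{b_{r-1},b_r\}$.

Call $\underline k_b-k_b(q)$ the *gain* of $q$ at $b$. By Lemma 1, for $2\le r\le M$ there is a DGP $q^r$ with:

- mean $V_r$ and gain at least $3\delta$ at $b_{r-1}$;
- mean above $V_r$ and gain exactly $2\delta$ at $b_r$;
- mean below $v_N$ and gain at most $\delta$ at every other action.

Let $q^1$ have mean above $v_i$ and gain $2\delta$ at $i$. At each other action $b$, give it mean below $v_N$ and gain at most $\delta$ if $i>1$. If $i=1$, give it instead mean below $v_b$ and gain exactly $\delta$. Each $q^r$ strictly recommends $b_r$.

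Let $q^{M+1}$ equal the truth at $a$ and have mean below $v_N$ elsewhere. Let $q^{M+2}=q^*$. Choose $\Lambda\ge1$ bounding all gains in absolute value.

**Step 2: the prior.** Take $\eta$ small relative to $\delta$ and $1/\Lambda$. Then take $t_1\ge T$ large, with $t_1=T$ if $i>1$. Set $H_1=0$, and for $1\le r\le M$ set
$$t_{r+1}=\big\lceil\eta^{-1}\max\{t_r,\,H_r,\,4H_r/\delta\}\big\rceil,\qquad H_{r+1}=2\Lambda t_{r+1}.$$
Finally, set $H_{M+2}=6\Lambda t_{M+1}$. The competitor $\theta'$ gives $q^r$ prior weight proportional to $e^{-H_r}$.

Work on the event (4). If $i>1$, require also that $n_i(T)\ge(1-\eta)T$. Define the *score*
$$S_r(t)=\underline k\cdot n(t)-L_t(q^r)-H_r.$$
It is within $\eta t$ of the accumulated gains of $q^r$ minus $H_r$. Posterior weights are proportional to $e^{S_r(t)}$. Since $K(n)\ge\underline k\cdot n$,
$$\ln\lambda_t\ge\max_rS_r(t)-\eta t-\ln(M+2).\tag{5}$$
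For $t_1\le t<t_{r+1}$, every DGP with index above $r$ has a negative score.

**Step 3: the descent.** I show by induction that during $[t_r,t_{r+1})$ the agent uses $\theta'$, and that $n_{b_r}(t_{r+1})\ge(1-\eta)t_{r+1}$.

Consider $r=1$. If $i=1$, then $S_1(t)\ge\delta t-O(\eta t)$ whatever has been played. If $i>1$, the same holds as long as she has played $i$ since $T$. By (5) she uses $\theta'$, and her posterior is concentrated on $q^1$. She therefore plays $i$ throughout $[t_1,t_2)$.

Now let $2\le r\le M$ and $t\in[t_r,t_{r+1})$. Suppose she has used $\theta'$ and played only $b_{r-1}$ and $b_r$ since $t_r$. All other actions together have been played at most $\eta t$ times. DGPs with index below $r-1$ thus have scores at most $\delta t+O(\eta t)$. I claim that
$$\max\{S_{r-1}(t),S_r(t)\}\ge2\delta t-O(\eta t).\tag{6}$$

Let $t'$ be the first date in the phase at which $b_r$ is played. For $t\le t'$, $S_{r-1}$ satisfies (6), because $H_{r-1}\le\eta t$ and $n_{b_{r-1}}(t)\ge(1-\eta)t$. At $t'$ we must have $S_r(t')\ge S_{r-1}(t')-\eta t'$. Otherwise the posterior would be concentrated on $q^{r-1}$, which recommends $b_{r-1}$. From $t'$ on, $q^r$ gains at least $2\delta$ in every period, so $S_r$ satisfies (6). This proves the claim.

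By (5) and (6), she uses $\theta'$ at date $t$, with posterior concentrated on $\{q^{r-1},q^r\}$. Both DGPs rank $b_{r-1}$ strictly above every other action except possibly $b_r$. She therefore plays one of these two actions again. Moreover,
$$S_r(t)-S_{r-1}(t)\ge\delta t-H_r-O(\eta t),$$
which exceeds $\delta t/2$ once $t\ge4H_r/\delta$. From then until $t_{r+1}$ she plays $b_r$. The definition of $t_{r+1}$ completes the induction.

**Step 4: absorption.** After $t_{M+1}$, as long as she plays $a$, we have $S_M(t)\ge2\delta t-O(\eta t)$. DGPs with lower index have scores at most $\delta t+O(\eta t)$. Because $q^{M+1}$ and $q^*$ agree at $a$, the difference $S_{M+2}-S_{M+1}$ stays at its value at $t_{M+1}$, which is at most $-\Lambda t_{M+1}$.

She thus keeps $\theta'$, with posterior concentrated on $\{q^M,q^{M+1}\}$. Both recommend $a$, so she plays $a$ forever.

If $i=1$, only (4) was required, and its probability exceeds $1-\varepsilon$ for large $t_1$. If $i>1$, the required event has conditional probability tending to one given $G_{e_i}$.

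**Part (ii).** The hypothesis implies $V\ne v_b$ for all $b$. Call $b$ *high* if $v_b>V$ and *low* otherwise. Then $i$ is high and $a$ is low. Choose $\kappa_b>k_b(q)$ and $\rho>3$ such that $I_b(V)>\rho\kappa_b$ for all $b$. Put
$$X_t=\sum_{b\text{ high}}\kappa_bn_b(t),\qquad Y_t=\sum_{b\text{ low}}\kappa_bn_b(t),\qquad Z_t=X_t+Y_t.$$
Note that $Z_t\ge t\min_b\kappa_b$. Take $\eta$ small. By (4) and the switching rule, with high probability the model $m_t$ in use satisfies
$$L_t(m_t)\le L_t(\theta)+\ln\alpha\le Z_t\qquad(t\ge T).\tag{7}$$

For $m\in\{\theta,\theta'\}$, *charge* date $\tau\ge T$ to $m$ if $m$ is in use, $a_\tau$ is low, and $w^\tau_{a_\tau}(m)\ge V$. Let $Y_t^m$ be the sum of $\kappa_{a_\tau}$ over the dates $\tau<t$ charged to $m$.

For each low $c$, Lemma 1(iii) gives $g_c=1+\beta_c(V-u_c)$ with $\beta_c\ge0$ and $\mathbb E_c\ln g_c>\rho\kappa_c$. At a charged date, the predictive density of $m$ gives $g_{a_\tau}$ expectation at most one. Since $m$ is a fixed model,
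$$e^{-L_t(m)}\prod_{\tau<t\text{ charged to }m}g_{a_\tau}(y_\tau)$$
is a nonnegative supermartingale starting at one. Apply Ville's inequality to it, and apply Azuma's inequality to the bounded variables $\ln g_{a_\tau}(y_\tau)$. With high probability,
$$L_t(m)\ge\rho Y_t^m-\eta t\qquad(t\ge T).\tag{8}$$

Assume (7), (8), the conclusion of Lemma 2, and $n_i(T)\ge(1-\eta)T$. I show that $Y_t\le\frac23Z_t$ for all $t\ge T$. This holds at $T$. Suppose it holds through date $t$.

At any $\tau\in[T,t]$, the model in use must predict at least $V$ for the action it recommends. Otherwise it would predict less than $V$ for every action, and Lemma 2 would give
$$L_\tau(m_\tau)\ge\rho X_\tau-\eta\tau\ge\tfrac\rho3Z_\tau-\eta\tau>Z_\tau,$$
contrary to (7). Hence every low play in $[T,t]$ is charged to one of the two models.

Apply (7) and (8) at the last date up to $t$ at which $m$ was in use, if there is one. This gives $Y_{t+1}^m\le(Z_t+\eta t)/\rho+\max_b\kappa_b$. Therefore, for small $\eta$ and large $T$,
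$$Y_{t+1}=Y_T+Y_{t+1}^\theta+Y_{t+1}^{\theta'}\le\tfrac2\rho Z_t+O(\eta t)\le\tfrac23Z_{t+1}.$$
This completes the induction. Since $n_a(t)/t\to1$ would imply $Y_t/Z_t\to1$, the agent is safe. □

### B.2 Proof of Theorem 2

**Part (i).** Take a route $x$ with margin above $3\gamma>0$. Note that $K(\sigma)>s$. This is assumed when $s>0$, and it follows from the margin at $\tau=1$ when $s=0$.

For each $c$ there is a finite set $F_c$ of DGPs that strictly recommend $c$ and satisfy
$$\min_{q\in F_c}k(q)\cdot n\le P_c(n)+\gamma|n|\quad\text{for all }n.\tag{9}$$
To obtain it, take a fine finite net of the vectors $w$ in the definition of $P_c$. Raise each $w_c$ slightly, and choose densities that nearly attain the costs $I_b(w_b)$.

The adviser offers $q^*$ at date $T$. At $t>T$, let $c$ be the route's action just after time $t/T$. He offers the element of $F_c$ that minimizes $k(q)\cdot x(t/T)$.

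Assume (4) with $t_1=T$, and $|n(T)-T\sigma|\le\eta T$. Then $\ln\lambda_T\ge TK(\sigma)-O(\eta T)>\ln\alpha_T$, so the agent switches at $T$. If she has followed the adviser until $t$, then $|n(t)-Tx(t/T)|\le\eta T+O(1)$. By homogeneity, (9), and the margin,
$$\ln\lambda_t\ge2\gamma t-sT-O(\eta t)>-\ln\alpha_T$$
for small $\eta$ and large $T$. She therefore follows him forever, and eventually plays only $a$.

**Part (ii).** The model in use recommends $a_t$, and the map $[\,\cdot\,]$ preserves weak inequalities. Lemma 2, the switching rule and (4) therefore give, with high probability,
$$P_{a_t}(n(t))\le K(n(t))+sT+O(\eta t)\qquad(t\ge T).\tag{10}$$

Suppose that (10) holds, that $|n(T)-T\sigma|\le\eta T$, and that $n_a(t)/t\to1$. Choose $t'>T$ with $n_a(t')\ge(1-\eta)t'$. Interpolate $n$ linearly and set
$$x(\tau)=\sigma+\frac{n(\tau T)-n(T)}{T}\qquad(1\le\tau\le t'/T).$$
Continue with action $a$ forever. This is a route from $\sigma$ to $a$.

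On its finite legs the margin is at least $-O(\eta)$, by (10). On its last leg, $x(\tau)/\tau$ is within $O(\eta)$ of $e_a$. Since $P_a(e_a)=0$ and $K\ge0$, the margin there is also at least $-O(\eta)$. Thus $\Gamma_s(\sigma,a)\ge-O(\eta)$, which is false for small $\eta$. □

### B.3 Proof of Theorem 3

**Step 1: barriers.** Let $i\le j<a$. Suppose a vector $k$ satisfies $K(x)+s\le k\cdot x$ on every route from $e_i$, and that $R_{bj}(k)<1$ for all $b\le j$. I show that $\Gamma_s(e_i,a)<0$.

Choose $\gamma>0$ and $B_b\in(0,I_b(v_{j+1}))$ such that, with $y_{bc}=y_{bc}(B_b)$,
$$k_b+\sum_{c>j}k_cy_{bc}\le B_b-\gamma\qquad(b\le j).$$
For all $b\le j<c$ and $V\in[v_N,v_1]$,
$$I_b(\min\{V,v_b\})+y_{bc}I_c(V)\ge B_b.\tag{11}$$
For $v_c<V\le v_b$ this is the definition of $y_{bc}$. For $V>v_b$ it follows from the case $V=v_b$. For $V\le v_c$ it follows from $I_b(V)\ge I_b(v_{j+1})$.

Consider the closed set of $x$ with $x_c\le\sum_{b\le j}x_by_{bc}$ for all $c>j$. Every route from $e_i$ to $a$ starts in this set and eventually leaves it. At its first exit point $x$, it is playing some $c>j$ whose constraint holds with equality. Applying (11) with $V=w_c$ gives $P_c(x)\ge\sum_{b\le j}x_bB_b$. On the other hand,
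$$K(x)+s\le k\cdot x\le\sum_{b\le j}x_b(B_b-\gamma).$$
The margin of every route is thus at most $-\gamma/(1+\max_{b\le j}\sum_{c>j}y_{bc})<0$.

For the negative statement in (i), take $j=1$ and $k=k(q)+se_1$ for the minimizing $q$, noting that $x_1\ge1$ on every route. For that in (ii), take $k=\underline k$ and the minimizing $j$.

**Step 2: crossing a gap.** Suppose that $\theta$ is imperfect, $b\le j$, and $R_{bj}(k(q)+se_b)\ge\rho>1$ for all $q\in\theta$. I show that $\Gamma_s(e_b,j+1)>0$.

Put $\bar B=I_b(v_{j+1})$ and $z(B)=e_b+\sum_{c>j}y_{bc}(B)e_c$. Then $z$ is nondecreasing, and $K(z(B))+s\ge\rho B$. Choose $0<B_1<\dots<B_M<\bar B$ with
$$B_1<K(e_b),\qquad B_{r+1}<\rho B_r,\qquad\bar B<\rho B_M.$$
Move from $e_b$ to $z(B_1)$, then to $z(B_2)$, and so on, raising one coordinate at a time.

While coordinate $c$ is being raised toward $z(B_r)$, let $V$ attain $y_{bc}(B_r)$. Since $I_b(V)<B_r<\bar B$, we have $V>v_{j+1}$. Claim the value $V$ for $c$ and for all actions up to $j$, and claim the true values for the rest. Among actions up to $j$, only $b$ has positive weight. Hence
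$$P_c(x)\le I_b(V)+x_cI_c(V)\le B_r<K(x)+s.$$
The last inequality follows from monotonicity of $K$ and the choice of the $B_r$.

From $z(B_M)$, play $j+1$ forever. Claiming $\min\{v_{b'},v_{j+1}\}$ for each action $b'$ shows that $P_{j+1}(x)\le\bar B<K(z(B_M))+s$. Since $\theta$ is imperfect, $K$ grows linearly on this leg. The route therefore has positive margin. Taking $b=j=1$ completes part (i).

**Step 3: joining routes.** Let $s=0$ and let $\theta$ be imperfect. If $b\le j$, then $\Gamma_0(e_j,b)>0$. Indeed, the route that plays $b$ forever has $P_b=0$, as the claims $\min\{v_{b'},v_b\}$ show.

Positive margins are also transitive. Let $x$ be a route to $c$, and let $x'$ be a route from $e_c$. Follow $x$ until a late time $\tau_1$, and continue with
$$x(\tau_1)+\tau_1\big(x'(\tau/\tau_1)-e_c\big).$$
This differs from $\tau_1x'(\tau/\tau_1)$ by a vector that is bounded independently of $\tau_1$. Its margin is therefore at least that of $x'$ minus $O(1/\tau_1)$.

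Under the hypothesis $R>1$ of part (ii), proceed for $j=i,\dots,a-1$. Move from $j$ to an action $b\le j$ with $R_{bj}(\underline k)>1$, and then to $j+1$ by Step 2. Joining these routes gives $\Gamma_0(e_i,a)>0$. □

### B.4 Proof of Proposition 1

In (i), every $V\in[v_N,v_1]$ is at distance less than $\sqrt{3\varepsilon}/4$ from some $v_b$. By (2), $I_b(V)<\varepsilon$, so Theorem 1(i) applies. In (ii), let $V$ be the midpoint of the gap. By (2), $I_b(V)\ge(v_j-v_{j+1})^2/2>3\varepsilon$ for every $b$, so Theorem 1(ii) applies. □

### B.5 Proof of Proposition 2

Fix $k_1,k_2>0$. There is a unique $V^\circ\in(v_2,v_1)$ with $k_1/I_1(V^\circ)=k_2/I_2(V^\circ)$. The common value $r^\circ$ is the maximum over $V$ of the smaller ratio. Using $V^\circ$ in the definition of $y_{12}$ gives $R_{11}(k)\ge r^\circ$.

Conversely, by convexity there is $y>0$ such that $V^\circ$ minimizes $I_1+yI_2$. Call the minimum $B^\circ$, so that $B^\circ\le I_1(v_2)$. For $B<B^\circ$ we have $y_{12}(B)\le y$. Hence $R_{11}(k)\le(k_1+k_2y)/B^\circ=r^\circ$.

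The number $r$ thus equals $R$ in Theorem 3(i), and safety follows when $r<1$.

If $r>1$, the route in Step 2 of Appendix B.3 uses only action 2. Take $\gamma<\underline k_1-s$ in (9), and let the adviser commit to the model $F_2$ with a uniform prior. Every posterior recommends action 2. The model's loss exceeds the least loss in $F_2$ by at most $\ln|F_2|$. Since $P_2(e_1)=0$,
$$\ln\lambda_T\ge(\underline k_1-\gamma)T-O(\eta T)>\ln\alpha_T,$$
so she adopts it at $T$. The estimate in Appendix B.2(i) shows that she keeps it forever. □

### B.6 Proof of Proposition 3

Write $k=k(q)$. As $B\downarrow0$, the maximizer in $y_{1c}(B)$ tends to $v_1$. Hence $\limsup_{B\downarrow0}y_{1c}(B)/B\le1/I_c(v_1)$, and $R_{11}(k)\le R_0$. Safety for $R_0<1$ follows from Theorems 2 and 3(i).

Suppose $R_0>1$. Choose $V>v_1$ close to $v_1$. For each $c>1$, choose a regular density $p_c$ with mean $V$ and error $\kappa_c$, so that $\rho=\sum_{c>1}k_c/\kappa_c>1$. For any counts $n$,
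$$\min_{c>1}n_c\kappa_c\le k\cdot n/\rho.$$

Whenever possible, the adviser offers a single DGP that makes action 1 strictly suboptimal and has Bayes factor above $\alpha$. Otherwise he offers $\theta$.

Consider the DGP equal to the empirical distribution $\hat p_1$ at action 1, to $p_c$ at a minimizing action $c$, and to the truth elsewhere. Once $n_1$ is large, $\hat p_1$ is positive and has mean below $V$, so this DGP makes action 1 strictly suboptimal. By (3), its log Bayes factor is at least
$$n_1\mathrm{KL}(\hat p_1\|q_1^*)+(1-1/\rho)\,k\cdot n-o\Big(\sum_{c>1}n_c\Big)\ \ge\ n_1\mathrm{KL}(\hat p_1\|q_1^*)-\Xi.$$
Here $\Xi$ is almost surely finite and does not depend on $n$, because $k_c>0$ for all $c>1$.

By Pinsker's inequality and the law of the iterated logarithm, $n_1\mathrm{KL}(\hat p_1\|q_1^*)$ is almost surely unbounded along the outcome sequence of action 1. It therefore exceeds $\Xi+\ln\alpha$ at some arbitrarily large count $n_1\ge T$. If that count is ever reached, the adviser has a successful offer at every later date, whatever the other counts are. Action 1 is then never played again. □
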